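\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\proj}{\mathrm{proj}}
\begin{document}

\title{Self-Calibeating by Averaging: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibeating another forecaster takes only running averages, and is fast in every dimension. Calibeating oneself, so that no relabeling of one's own forecasts lowers the Brier score, is calibration: it takes randomization, and is slow in high dimension. We locate the boundary between the two by measuring relabelings by their Lipschitz constant $L$. For $L<1$, a deterministic weighted average calibeats, and no relabeling improves it by more than $O(t^{-\alpha})$ in any dimension, where $\alpha=(2/\pi)\arccos L$. This exponent is optimal. For $L=1$ the optimal error on a high-dimensional unit ball is $(\pi^2+o(1))/\ln^2t$, again attained by averaging. For $L>1$, deterministic procedures need time exponential in the dimension. For general convex losses, the optimal regret against all $L$-contractions is of order $t^{-\alpha/2}$.
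\end{abstract}

\section{Introduction}

A forecaster announces $c_1,c_2,\dots$, and the outcomes $a_1,a_2,\dots$ follow. A critic who knows nothing about the subject may still try to do better, by replacing each forecast $c$ with $\phi(c)$ for some \emph{relabeling} $\phi$. The largest reduction in the Brier score (the mean squared error) that he can obtain in retrospect is the forecaster's calibration score.

Foster and Hart (2023) showed that the critic can collect this reduction online, which they call \emph{calibeating}. He sorts the periods into bins according to the forecasts $b_t$ that he wants to beat, and announces the running average of the current bin. This is deterministic, and its error is $O(\log t/t)$ in every dimension. However, the critic is now a forecaster too, and his forecasts can be relabeled in turn. To prevent this he must also calibeat himself. Foster and Hart achieve that by solving a minimax or a fixed point problem in every period. Their minimax procedure randomizes, and in dimension $m$ its error bound is roughly $t^{-2/(m+2)}$.

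The running average is indeed easy to beat. Let the outcome be a wind direction that turns ever more slowly, $a_t=(\cos\ln t,\sin\ln t)$. In the long run the average has length $1/\sqrt2$ and trails the wind by $45^\circ$, so its Brier score is $1/2$. Rotating every forecast by $45^\circ$ lowers the score to less than $0.09$. This relabeling does not sharpen the forecasts at all: it leaves the distances between them as they were.

We therefore grade relabelings by how much they may stretch distances, that is, by their Lipschitz constant $L$. A relabeling with $L\le1$ may shift, rotate, fold, or shrink the forecasts, or permute their coordinates. Let $\K_t(L)$ be the most that can be gained after $t$ periods by applying to our forecasts an $L$-Lipschitz relabeling, chosen separately for each bin. Making $\K_t(0)$ small is calibeating, and making $\K_t(\infty)$ small gives calibeating together with calibration. This leads to

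\begin{quote}
\underline{\emph{Question}}\emph{: How much self-calibeating can be had with no randomization, no fixed points, and no dependence on the dimension?}
\end{quote}

\noindent The answer turns out to be exact.

\begin{quote}
\underline{\emph{Result}}\emph{: Averaging suffices if and only if $L\le1$. Time polynomial in the dimension and the accuracy suffices if and only if $L<1$.}
\end{quote}

\begin{figure}[htbp]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|l}
 & \textbf{Optimal} $\K_t(L)$ & \textbf{Attained by}\\ \hline\hline
$L=0$ & $\Theta(\log t/t)$ & running average (Foster and Hart)\\ \hline
$0<L<1$ & $\Theta\big(t^{-(2/\pi)\arccos L}\big)$ & fractional average (Theorem \ref{th:contr})\\ \hline
$L=1$ & $(\pi^2+o(1))/\ln^2t$ & harmonic average, twice (Theorem \ref{th:crit})\\ \hline
$L>1$ & $\Theta(\min\{L-1,1\})$ & the same (Theorem \ref{th:super})\\ \hline
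\end{tabular}
\caption{Deterministic procedures on the unit ball, in the worst case over the dimension, as $t\to\infty$. For $L\le1$, randomization does not improve the entries.}\label{fig}
\end{figure}

Figure \ref{fig} gives the rates. Our first result (Theorem \ref{th:contr} in Section \ref{s:contr}) treats contractions. The procedure is built from a fractional power of Foster and Hart's averaging operator. For $L=1/2$ its error is $O(t^{-2/3})$, and for $L=1/\sqrt2$ it is $O(t^{-1/2})$. This holds although the class of contractions is far too large to be learned at any dimension-free rate.

The second result (Theorem \ref{th:crit} in Section \ref{s:crit}) settles the case $L=1$, including the constant. The lower bound applies to stochastic procedures as well, and already in dimension $(\ln t)^{10}$. The third result (Theorem \ref{th:super} in Section \ref{s:super}) shows that for any $L>1$ every deterministic procedure can be beaten by a fixed margin for exponentially many periods. Finally, Theorem \ref{th:convex} in Section \ref{s:convex} replaces the quadratic score with arbitrary convex losses.

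To our knowledge, for $L>0$ the only earlier bounds valid in general dimension are those that follow from calibration. Fishelson, Kleinberg, et al.\ (2025) obtain the exponent $2/(m+2)$ through swap regret; Chen, Huang, Jordan, and Luo (2026) and Hu, Tian, and Yang (2026) improve the joint rates of calibeating and calibration. In high dimension, Peng (2025) and Fishelson, Golowich, Mohri, and Schneider (2025) give stochastic procedures whose errors decrease like a power of $1/\log t$, and the latter paper shows that such slow rates cannot be avoided. Closest to our case $L=1$ are Fishelson and Mohri (2026), who calibrate by randomizing with harmonic weights, and the preprint \emph{Sharp Bounds} (2026), which derives the rate $\pi/\ln t$ for the unsquared calibration error on the ball from the discrete Hilbert transform. Our estimate (\ref{eq:hilbert}) is of the same kind. What Section \ref{s:crit} adds is that nonexpansive relabelings alone force the squared error $\pi^2/\ln^2t$, and that against them no randomization is needed. Measuring miscalibration by the gain from Lipschitz post-processing is due to B\l asiok, Gopalan, Hu, and Nakkiran (2023), in an offline binary setting.

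Two limits of the results should be kept in mind. For $L\le1$ the guarantee is weaker than calibration, since it leaves room for forecasts that are too timid; no deterministic procedure is calibrated (Oakes 1985). Also, the lower bounds concern high dimension, and faster rates can hold when the dimension is fixed.

\section{The Setup}

We use the model of Foster and Hart (2023). The set of \emph{forecasts} $C\subset\R^m$ is nonempty, compact, and convex, and contains the set $A$ of outcomes, or \emph{actions}. The diameter of $C$ is $\gamma$, and $C$ lies in a ball of radius $r$ around a point $c^0\in C$. Let $B$ be a finite set. In period $s$ a reference forecast $b_s\in B$ is announced, then we choose $c_s\in C$, and then $a_s\in A$ is revealed. A \emph{procedure} chooses $c_s$, possibly at random, as a function of $b_s$ and the past. The periods with $b_s=b$ form the \emph{$b$-bin}.

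Bold letters denote finite sequences of vectors, with $\langle\bx,\by\rangle:=\sum_sx_s\cdot y_s$ and the corresponding norm. A real matrix $M$ acts on the time index, $(M\bx)_s:=\sum_jM_{sj}x_j$, and $\|M\|$ is its operator norm. We write $\phi(\by)$ for $(\phi(y_s))_s$, and $\by-x$ for $(y_s-x)_s$.

\subsection{The Relabeling Score}

For $0\le L\le\infty$ let $\Phi_L$ be the set of $L$-Lipschitz maps $\phi:C\to C$ (all maps when $L=\infty$). The \emph{$L$-relabeling score} is
\[
\K_t(L):=\max_{(\phi_b)_{b\in B}\in\Phi_L^B}\ \frac1t\sum_{s=1}^t\Big(\|a_s-c_s\|^2-\|a_s-\phi_{b_s}(c_s)\|^2\Big).
\]
It is nondecreasing in $L$. In terms of the Brier score $\mathcal B$ and the refinement score $\mathcal R$ (the average within-bin variance of the actions),
\[
\K_t(0)=\mathcal B_t^{\bc}-\mathcal R_t^{\bb}\qquad\text{and}\qquad\K_t(\infty)=\mathcal B_t^{\bc}-\mathcal R_t^{\bb,\bc}.
\]
The first is the calibeating error. The second is the error of \emph{complete calibeating} (Foster and Hart 2026), which for $|B|=1$ is the calibration score. In particular, every upper bound on $\K_t(L)$ is a calibeating guarantee.

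By the \emph{$m$-ball} we mean the case where $A=C$ is the unit ball of $\R^m$ and $|B|=1$. All lower bounds are proved for this case.

\subsection{Three Reductions}\label{s:red}

Let $\G(\bc,\phi):=\|\ba-\bc\|^2-\|\ba-\phi(\bc)\|^2$ be the total \emph{gain} from $\phi$.

First, $t\K_t(L)$ is the sum over the bins of the maximal gain in each bin, and cutting a bin into blocks can only increase this sum. We may thus run a separate copy of a procedure in each bin, or in each block.

Second, allowing $\phi$ to take values outside $C$ does not change $\K_t(L)$. Indeed, the nearest-point projection $\proj_C$ is $1$-Lipschitz and fixes every action.

Third, $\big|\|a-x\|^2-\|a-x'\|^2\big|\le2\gamma\|x-x'\|$ on $C$. Hence for all $\phi\in\Phi_1$ and all sequences $\bc,\by$ in $C$,
\begin{equation}\label{eq:stab}
\G(\bc,\phi)\le\G(\by,\phi)+4\gamma\sum_s\|c_s-y_s\|.
\end{equation}
We will bound the gain for a sequence $\by$ that uses information not yet available, and then take $\bc$ close to $\by$.

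\section{Fractional Differences}\label{s:tool}

This section proves one inequality, Proposition \ref{p:key}, that handles all contractions at once. For $0<\alpha<1$ put
\[
h_k:=\prod_{j=1}^k\Big(1-\frac\alpha j\Big),\qquad\beta_k:=h_{k-1}-h_k=\frac\alpha kh_{k-1},
\]
with $h_0=1$. The $\beta_k$, $k\ge1$, are positive, decreasing, and sum to $1$. The binomial series read
\[
(1-z)^\alpha=1-\sum_{k\ge1}\beta_kz^k\qquad\text{and}\qquad(1-z)^{\alpha-1}=\sum_{k\ge0}h_kz^k.
\]
From $(1-1/j)^\alpha\le1-\alpha/j\le e^{-\alpha/j}$ we get, for $k\ge1$,
\begin{equation}\label{eq:h}
(1-\alpha)k^{-\alpha}\le h_k\qquad\text{and}\qquad h_{k-1}\le k^{-\alpha}.
\end{equation}

For a matrix $V$ with $\|V\|\le1$ define $(I-V)^\alpha:=I-\sum_k\beta_kV^k$. Call $V$ \emph{doubly substochastic} if it is nonnegative and all its row and column sums are at most $1$. Such a matrix has $\|V\|\le1$, by the Cauchy--Schwarz inequality.

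\begin{proposition}\label{p:key}
Let $V$ be a lower triangular, doubly substochastic $t\times t$ matrix with diagonal entries less than $1$. Let $L=\cos(\alpha\pi/2)$, and let $\phi\in\Phi_L$ have fixed point $x^*$. Then for every $\by\in C^t$,
\[
\big\langle(I-V)^\alpha(\by-x^*),\ \by-\phi(\by)\big\rangle\ge0.
\]
\end{proposition}

The proof combines two classical facts. Fractional powers of such operators are sectorial (Kato 1961), and contractions decrease Dirichlet forms (Beurling and Deny 1959). We prove both in the form needed. For $0<\theta<\pi/2$, a real matrix $M$ is \emph{$\theta$-sectorial} if, for every complex vector $\xi$, the number $\xi^*M\xi$ lies in the cone $\{z:|\mathrm{Im}\,z|\le\tan\theta\cdot\mathrm{Re}\,z\}$.

\begin{lemma}\label{l:sector}
\textbf{(i)} If $V$ is real and $\|V\|\le1$, then $(I-V)^\alpha$ is $(\alpha\pi/2)$-sectorial.

\textbf{(ii)} Let $M$ be invertible and $\theta$-sectorial. Then $M^{-1}$ is $\theta$-sectorial, $E:=(M+M^\top)/2$ is positive definite, and $M=E^{1/2}(I+N)E^{1/2}$ for a real antisymmetric $N$ with $\|N\|\le\tan\theta$.
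\end{lemma}

\begin{proof}
(i) For $0<\rho<1$ put $R:=(I-\rho e^{-i\omega}V)^{-1}$ and
\[
P(\omega):=R+R^*-I=R^*(I-\rho^2V^\top V)R.
\]
This matrix is positive semidefinite. Expanding $R$ in a geometric series gives $\int_{-\pi}^\pi e^{ik\omega}P(\omega)\,d\omega/2\pi=\rho^kV^k$ for $k\ge0$. Therefore
\[
\xi^*(I-\rho V)^\alpha\xi=\int_{-\pi}^\pi(1-e^{i\omega})^\alpha\,\xi^*P(\omega)\xi\,\frac{d\omega}{2\pi}.
\]
Since $\mathrm{Re}(1-e^{i\omega})\ge0$, the integrand lies in the closed convex cone of half-angle $\alpha\pi/2$, and so does the integral. Let $\rho\to1$.

(ii) For $\xi=M\xi'$, the number $\xi^*M^{-1}\xi$ is the conjugate of $\xi'^*M\xi'$, which gives the first claim. Put $J:=M-E$. Sectoriality says that the two Hermitian matrices $\tan\theta\,E\pm iJ$ are positive semidefinite, and hence so is $E$. If $\xi^*E\xi=0$ then both matrices annihilate $\xi$, so $M\xi=0$ and $\xi=0$. Now take $N:=E^{-1/2}JE^{-1/2}$. The matrices $\tan\theta\,I\pm iN$ are positive semidefinite, and so $\|N\|\le\tan\theta$.
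\end{proof}

For antisymmetric $N$ and real $\lambda,\lambda'$ the cross terms in $(\lambda I+\lambda'N)^\top(\lambda I+\lambda'N)$ cancel, so that
\begin{equation}\label{eq:pyth}
\|\lambda I+\lambda'N\|^2=\lambda^2+\lambda'^2\|N\|^2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:key}]
Move the origin to $x^*$, and put $M:=(I-V)^\alpha$ and $\by':=\phi(\by)$. The matrix $M$ is triangular with positive diagonal, so Lemma \ref{l:sector} applies with $\theta=\alpha\pi/2$. Its symmetric part is $E=I-W$, where $W=\sum_k\beta_k(V^k+(V^\top)^k)/2$ is symmetric and doubly substochastic. Thus
\[
\langle E\bx,\bx\rangle=\frac12\sum_{s,j}W_{sj}\|x_s-x_j\|^2+\sum_s\Big(1-\sum_jW_{sj}\Big)\|x_s\|^2,
\]
with all coefficients nonnegative. Since $\|y'_s-y'_j\|\le L\|y_s-y_j\|$ and $\|y'_s\|\le L\|y_s\|$, it follows that $\|E^{1/2}\by'\|\le L\|E^{1/2}\by\|$. By (\ref{eq:pyth}) we have $\|I+N\|\le1/\cos\theta=1/L$, and so
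\[
\langle M\by,\by'\rangle\le\frac1L\|E^{1/2}\by\|\,\|E^{1/2}\by'\|\le\|E^{1/2}\by\|^2=\langle M\by,\by\rangle.\qedhere
\]
\end{proof}

\section{Self-Calibeating Against Contractions}\label{s:contr}

Fix $0<L<1$, and put
\[
\alpha:=\frac2\pi\arccos L\qquad\text{and}\qquad\mu:=\frac{1-L}2.
\]
Let $D$ be the $t\times t$ matrix given by $(D\by)_s=sy_s-(s-1)y_{s-1}$. It is the inverse of the operator that takes running averages. The matrix $V:=I-D/t$ has entries $V_{ss}=1-s/t$ and $V_{s+1,s}=s/t$, and so satisfies the assumptions of Proposition \ref{p:key}.

Put $D^\alpha:=t^\alpha(I-V)^\alpha$. As $D$ has the distinct eigenvalues $1,\dots,t$, this is the usual fractional power, and as $D$ is lower triangular, the entries of $D^\alpha$ do not depend on $t$. Its diagonal entries are $s^\alpha$, and its other entries are nonpositive. Its rows sum to $1$, because $D$ fixes constant sequences. Hence for each $s\ge2$ the numbers
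\[
p_{sj}:=-\frac{(D^\alpha)_{sj}}{s^\alpha-1},\qquad j=1,\dots,s-1,
\]
form a probability vector.

The \emph{fractional average} starts from any $c_1\in C$. After each period it moves that period's forecast toward the realized action, and it forecasts an average of these corrected values:
\begin{equation}\label{eq:proc}
y_s:=c_s+\frac{a_s-c_s}{1+\mu(s^\alpha-1)}\quad(s\ge1),\qquad c_s:=\sum_{j<s}p_{sj}y_j\quad(s\ge2).
\end{equation}
Thus $y_1=a_1$, and each later forecast is a convex combination of past actions, with weights that depend only on $L$ and the time.

\begin{theorem}\label{th:contr}
Let $0<L<1$ and $\alpha=(2/\pi)\arccos L$.

\textbf{(i)} The deterministic procedure that runs (\ref{eq:proc}) separately in each bin satisfies
\[
\K_t(L)\le\frac{8\gamma^2}{(1-L)(1-\alpha)}\left(\frac{|B|}t\right)^\alpha
\]
in every dimension, for all $t\ge1$ and all sequences $\ba$ and $\bb$.

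\textbf{(ii)} There is a constant $\kappa(L)$ such that, if $m\ge\kappa(L)\,t^{4\alpha}\ln(2t)$, then every procedure on the $m$-ball, deterministic or stochastic, has
\[
\sup_{\ba}\mathbb E[\K_t(L)]\ge\frac{(1-L^2)(1-\alpha)}{12}\,t^{-\alpha}.
\]
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix \ref{a:contr}. For (i), consider a bin with $n$ periods, and let $\phi\in\Phi_L$. The procedure commutes with translations, so we may assume that the fixed point of $\phi$ is $0$. By (\ref{eq:proc}),
\[
a_s-y_s=\mu(s^\alpha-1)(y_s-c_s)\qquad\text{and}\qquad(D^\alpha\by)_s=y_s+(s^\alpha-1)(y_s-c_s),
\]
that is, $\ba-\by=\mu(D^\alpha\by-\by)$. Put $\bff:=\by-\phi(\by)$, and note that $\|\bff\|\ge(1-L)\|\by\|=2\mu\|\by\|$. Then
\[
-\G(\by,\phi)=2\langle\ba-\by,\bff\rangle+\|\bff\|^2=2\mu\langle D^\alpha\by,\bff\rangle+\big(\|\bff\|^2-2\mu\langle\by,\bff\rangle\big).
\]
The first term is nonnegative by Proposition \ref{p:key}, and the second by the Cauchy--Schwarz inequality. So $\G(\by,\phi)\le0$.

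Since $\|c_s-y_s\|\le\gamma/(\mu s^\alpha)$, inequality (\ref{eq:stab}) gives
\[
\G(\bc,\phi)\le\frac{4\gamma^2}\mu\sum_{s=1}^ns^{-\alpha}\le\frac{8\gamma^2n^{1-\alpha}}{(1-L)(1-\alpha)}.
\]
Now sum over the bins. Their sizes $n_b$ satisfy $\sum_bn_b^{1-\alpha}\le|B|^\alpha t^{1-\alpha}$ by concavity.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} With $\alpha=\mu=1$, formula (\ref{eq:proc}) is the running average of Foster and Hart. That procedure fails for every $L>0$. In the complex unit disk let $a_s=s^{i\omega}$, so that $c_s=a_s/(1+i\omega)+o(1)$, and choose $\omega$ with $|1+i\omega|=(1+L^2)/L$. A rotation followed by multiplication by $L$ then gains $L^2/(1+L^2)$ per period in the limit.

\emph{(b)} The usual way to compete with a class of relabelings is to learn the best one online and play its fixed point (Gordon, Greenwald, and Marks 2008). The class $\Phi_L$ admits no dimension-free learner. Take exponentially many inputs $x_s$ in the ball at mutual distances at least $1$, and let $a_s=\pm u$ with independent fair signs and $\|u\|=1$. The map $x_s\mapsto La_s/2$ is $L$-Lipschitz and has loss $(1-L/2)^2$, while every online learner has expected loss at least $1$. Theorem \ref{th:contr} depends on the fact that the inputs of $\phi$ are our own forecasts.

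\emph{(c)} Part (i) holds along every path, and so also when the action is chosen after seeing the forecast.

\emph{(d)} The factor $|B|^\alpha$ cannot be improved: apply the construction of (ii) independently in $|B|$ bins of equal size.

\section{The Critical Case}\label{s:crit}

As $L\to1$ the exponent $\alpha$ tends to $0$, and we replace the fractional power with a logarithm. Given $0<\lambda_0<\lambda_1$, put $H:=\ln(\lambda_1/\lambda_0)$ and
\[
w(z):=\frac1H\int_{\lambda_0}^{\lambda_1}\frac{d\lambda}{\lambda+1-z}=\frac1H\log\frac{\lambda_1+1-z}{\lambda_0+1-z}=:\sum_{k\ge0}w_kz^k.
\]
This is a mixture of the generating functions $\lambda/(\lambda+1-z)$ of geometric distributions. Hence the $w_k$ are positive and sum to $1$, with $w_0\le\lambda_1$ and $\sum_kkw_k\le1/\lambda_0$. Between the lags $1/\lambda_1$ and $1/\lambda_0$ they are close to the harmonic weights $1/(Hk)$.

We apply this average twice. Place the origin at $c^0$, write $w(z)^2=\sum_kq_kz^k$, and forecast
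\begin{equation}\label{eq:proc2}
c_s:=\sum_{k=1}^{s-1}q_ka_{s-k}.
\end{equation}
The unused weight falls on $c^0$, so $c_s\in C$.

The next lemma is essentially due to Kaluza (1928); see Vigon (2002) for the analogous property of L\'evy processes.

\begin{lemma}\label{l:kaluza}
There are summable $\nu_k\ge0$ such that, on the unit circle,
\[
|w(z)|^{-2}=1+\sum_{k\ge1}\nu_k|1-z^k|^2.
\]
\end{lemma}

\begin{proof}
The function $w$ is analytic with positive real part near the closed unit disk. So $1/w(z)=d_0-\sum_{k\ge1}d_kz^k$ converges absolutely there, and $d_0-\sum_{k\ge1}d_k=1$.

We claim that $d_1\ge d_2\ge\dots\ge0$. Each $d_k$ is a continuous function of $w_0,\dots,w_k$, so it suffices to prove this for a Riemann sum $\tilde w(z)=\sum_{j=1}^Jp_j/(x_j-z)$, with $p_j>0$ and $1<x_1<\dots<x_J$. Since $\tilde w'>0$ on the real line away from the poles, $\tilde w$ has one simple zero $z_j$ in each interval $(x_j,x_{j+1})$, and by degree it has no others. Thus
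\[
\frac1{\tilde w(z)}=\text{const}-\frac z{\sum_jp_j}-\sum_{j<J}\frac1{\tilde w'(z_j)(z_j-z)},
\]
and the claim follows because every $z_j>1$.

For $k\ge1$ the coefficient of $z^{\pm k}$ in $|1/w|^2$ is therefore
\[
-\nu_k:=-d_0d_k+\sum_{j\ge1}d_jd_{j+k}\le-d_k\Big(d_0-\sum_{j\ge1}d_j\Big)\le0.
\]
The constant term is determined by $w(1)=1$.
\end{proof}

The full procedure cuts each bin into consecutive blocks of lengths $n=2,4,8,\dots$. In each block it restarts (\ref{eq:proc2}), with
\[
\lambda_0:=\frac{(\ln n)^4}n\qquad\text{and}\qquad\lambda_1:=\frac1{(\ln n)^2}.
\]
In the finitely many blocks where $\lambda_0\ge\lambda_1$ it forecasts $c^0$.

\begin{theorem}\label{th:crit}
\textbf{(i)} This deterministic procedure satisfies
\[
\K_t(1)\le(\pi^2+o(1))\frac{r^2}{\ln^2t}
\]
for all sequences $\ba$ and $\bb$, where the $o(1)$ term depends only on $t$ and $|B|$.

\textbf{(ii)} If $m\ge(\ln t)^{10}$, then every procedure on the $m$-ball, deterministic or stochastic, has
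\[
\sup_{\ba}\mathbb E[\K_t(1)]\ge\frac{\pi^2-o(1)}{\ln^2t},
\]
where the $o(1)$ term depends only on $t$.
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix \ref{a:crit}. For (i), consider the first $\ell\le n$ periods of a block with $\lambda_0<\lambda_1$. Let $S$ be the cyclic shift, $(S\bx)_s=x_{s-1}$ with indices modulo $\ell$, and put $W:=w(S)$ and $\by:=W^2\ba\in C^\ell$. By Lemma \ref{l:kaluza},
\[
\|W^{-1}\bx\|^2-\|\bx\|^2=\sum_{k\ge1}\nu_k\|\bx-S^k\bx\|^2.
\]
A map $\phi\in\Phi_1$ does not increase the right-hand side. So $\by':=\phi(\by)$ satisfies
\[
\|W^{-1}\by'\|^2-\|\by'\|^2\le\|W\ba\|^2-\|\by\|^2.
\]
Together with $2\langle\ba,\by'\rangle\le\|W^\top\ba\|^2+\|W^{-1}\by'\|^2$, this gives
\begin{align*}
\G(\by,\phi)&=2\langle\ba,\by'\rangle-\|\by'\|^2+\|\by\|^2-2\langle W^\top\ba,W\ba\rangle\\
&\le\|W^\top\ba\|^2+\|W\ba\|^2-2\langle W^\top\ba,W\ba\rangle=\|(W-W^\top)\ba\|^2.
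\end{align*}
Thus the gain is at most the squared distance between the backward and the forward harmonic averages.

For $|z|=1$, the numbers $\lambda_0+1-z$ and $\lambda_1+1-z$ have positive real parts and equal imaginary parts, so their arguments differ by less than $\pi/2$. As $S$ is orthogonal,
\begin{equation}\label{eq:hilbert}
\|W-W^\top\|\le2\max_{|z|=1}|\mathrm{Im}\,w(z)|\le\frac\pi H.
\end{equation}

Next, $y_s$ differs from $c_s$ only by the terms with lag $0$ or lag at least $s$. Hence
\[
\sum_{s\le\ell}\|c_s-y_s\|\le r\Big(\ell q_0+\sum_kkq_k\Big)\le r\Big(n\lambda_1^2+\frac2{\lambda_0}\Big)=\frac{3rn}{(\ln n)^4}.
\]
By (\ref{eq:stab}) and $\gamma\le2r$, we obtain
\[
\G(\bc,\phi)\le\frac{\pi^2r^2\ell}{H^2}+\frac{24r^2n}{(\ln n)^4}.
\]

Finally, sum over the blocks that have started by time $t$. Those with $n\le t/\ln^3t$ contribute at most $2|B|\gamma^2t/\ln^3t$. For the others, $\ln n$ and $H=\ln n-6\ln\ln n$ are both $(1+o(1))\ln t$. Their values of $\ell$ sum to at most $t$, and their values of $n$ to at most $4t$. This proves (i).
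\end{proof}

\noindent\textbf{Remark.} By (ii), reaching $\K_t(1)\le\varepsilon$ takes $\exp((\pi-o(1))/\sqrt\varepsilon)$ periods in a dimension that is polynomial in $1/\varepsilon$. With Theorem \ref{th:contr}, this shows that time polynomial in $m$ and $1/\varepsilon$ suffices exactly when $L<1$, whether or not one randomizes.

\section{Beyond the Threshold}\label{s:super}

For $L>1$ the class $\Phi_L$ contains a small step from the identity toward \emph{any} Lipschitz map $g:C\to C$. If the actions are $a_s=g(c_s)$, a deterministic procedure must then find approximate fixed points of $g$. We make this hard by the path construction of Hirsch, Papadimitriou, and Vavasis (1989); see Rubinstein (2016) for the Euclidean norm, and Lin and Sternfeld (1985) for infinite dimension.

\begin{theorem}\label{th:super}
Let $L>1$.

\textbf{(i)} Every procedure satisfies $\K_t(L)\le\K_t(1)+4r^2(1-1/L)$.

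\textbf{(ii)} There is an absolute constant $\kappa_0>0$ such that, if $m\ge20000\ln(9t)$, then every deterministic procedure on the $m$-ball has
\[
\sup_{\ba}\K_t(L)\ge\kappa_0\min\{L-1,1\}.
\]
\end{theorem}

\begin{proof}
(i) Place the origin at $c^0$. If $\phi\in\Phi_L$ then $\phi/L\in\Phi_1$, and the two maps differ by at most $r(1-1/L)$.

(ii) \emph{The path.} Let $v_0,\dots,v_n$ be unit vectors with $|v_i\cdot v_j|\le1/100$ for $i\ne j$. Let $v(\sigma)$, for real $\sigma$, be their piecewise linear interpolation, constant outside $[0,n]$. Let $d(x)$ be the distance from $x$ to this path. Put $\delta:=1/50$ and $T:=\{x\in C:d(x)\le2\delta\}$.

Let $x\in T$, and let $v(\sigma)$ be within $2\delta$ of $x$. Then $x\cdot v_i$ is within $1/20$ of the weight of $v_i$ in $v(\sigma)$. So $\omega_i(x):=\max\{x\cdot v_i-1/20,0\}$ is at most this weight, and is within $1/10$ of it. At most two of the $\omega_i(x)$ are nonzero, they have adjacent indices, and their sum is at least $4/5$. It follows that
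\[
\tau(x):=\frac{\sum_ii\,\omega_i(x)}{\sum_i\omega_i(x)}
\]
is within $1/8$ of $\sigma$. An index $i=i(x)$ of largest weight in $v(\sigma)$ therefore satisfies
\begin{equation}\label{eq:dom}
x\cdot v_i\ge9/20\qquad\text{and}\qquad|\tau(x)-i|\le5/8.
\end{equation}
(Here $\sigma$ is taken in $[0,n]$.)

\emph{The map.} Let $\chi(x)$ be $2-d(x)/\delta$ truncated to $[0,1]$. Put $g(x):=v_0$ outside $T$, and on $T$ put
\[
g(x):=(1-\chi(x))\,v_0+\chi(x)\,v\big(\tau(x)+2-4\min\{d(x)/\delta,1\}\big).
\]
Then $g:C\to C$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$. It suffices to check pairs with $\|x-x'\|\le1/4$. If $x'\notin T$, then $\|g(x)-g(x')\|\le2\chi(x)\le2\|x-x'\|/\delta$. If both points are in $T$ and $i=i(x)$, then $\omega_i$ is positive at both. At both points, therefore,
\[
\tau=i+\frac{\omega_{i+1}-\omega_{i-1}}{\omega_{i-1}+\omega_i+\omega_{i+1}},
\]
with denominator at least $4/5$. The claim follows, since $\omega_j$, $d$, $\chi$, and $v$ have absolute Lipschitz constants.

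\emph{The displacement.} We show that $\|g(x)-x\|\ge\delta/12$ whenever $x\cdot v_n<9/20$. This is clear if $g(x)$ lies on the path and $d(x)\ge\delta/12$. It is also clear if $x\in T$ and $g(x)$ is a convex combination of vertices other than $v_{i(x)}$, since then $(x-g(x))\cdot v_{i(x)}\ge9/20-1/100$. One of the two always occurs. Writing $i=i(x)$:
\begin{itemize}
\item If $d(x)\le\delta/12$, then $g(x)=v(\sigma')$ with $\sigma'\ge i+1$ by (\ref{eq:dom}), and $i<n$.
\item If $\delta/12<d(x)\le\delta$, or if $d(x)\ge2\delta$, then $g(x)$ lies on the path.
\item If $\delta<d(x)<2\delta$, then $g(x)$ lies between $v_0$ and $v(\tau(x)-2)$. When $\tau(x)\le2$ it equals $v_0$. Otherwise $i\ge2$ and $\tau(x)-2\le i-1$, so $v_i$ is not used.
\end{itemize}

\emph{The actions.} We build the path as play proceeds, starting from any $v_0$. In period $s$ the forecast $c_s$ is determined by the past. Choose $v_{3s-2},v_{3s-1},v_{3s}$ in turn, each having inner product at most $1/100$ in absolute value with all earlier vertices and with $c_1,\dots,c_s$. A uniformly random unit vector violates one of these at most $4t$ conditions with probability at most $8te^{-m/20000}<1$, so the choice is possible. Let $a_s$ be the value at $c_s$ of the map built from $v_0,\dots,v_{3s}$.

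Later vertices do not change this value. By (\ref{eq:dom}), the part of the path added later is farther than $2\delta$ from $c_s$, and the later $\omega_j$ vanish at $c_s$. Moreover, if $c_s\in T$ then $i(c_s)\le3s-3$, and so $\tau(c_s)+2<3s$. Thus the final map $g$ satisfies $a_s=g(c_s)$ and $\|a_s-c_s\|\ge\delta/12$ for all $s\le t$.

Put $\lambda:=\min\{L-1,1\}/\Lambda$ and $\phi(x):=(1-\lambda)x+\lambda g(x)$. Then $\phi\in\Phi_L$ and $a_s-\phi(c_s)=(1-\lambda)(a_s-c_s)$. So $\phi$ gains at least $\lambda(\delta/12)^2$ in every period.
\end{proof}

\noindent\textbf{Remark.} Both assumptions of (ii) are needed. In a fixed dimension, the deterministic fixed point procedure of Foster and Hart (2023, Theorem 12 of the corrected full version) makes $\K_t(L)\to0$ for every finite $L\ge1$. With randomization, calibration on the ball has a dimension-free rate (Fishelson, Golowich, Mohri, and Schneider 2025).

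\section{General Convex Losses}\label{s:convex}

Proposition \ref{p:key} makes no reference to the Brier score. Suppose that after choosing $c_s\in C$ we incur a convex loss $F_s(c_s)$, and observe a subgradient $g_s$ of $F_s$ at $c_s$ with $\|g_s\|\le1$. Put
\[
\mathrm{Reg}_t(L):=\sup_{\phi\in\Phi_L}\frac1t\sum_{s=1}^t\big(F_s(c_s)-F_s(\phi(c_s))\big).
\]
Daskalakis et al.\ (2025) and Cai et al.\ (2025) ask for which classes of maps such a regret can be made small in polynomial time. The former handle affine maps, with polynomial dependence on the dimension. The latter show that gradient descent handles all proximal maps. Neither class contains $\Phi_L$ in general.

For $0<L<1$, $\alpha=(2/\pi)\arccos L$, and a step size $\eta>0$, consider
\begin{equation}\label{eq:proc3}
c_s:=\sum_{k=1}^{s-1}\beta_ky_{s-k}+h_{s-1}c^0,\qquad y_s:=\proj_C(c_s-\eta g_s).
\end{equation}
At $\alpha=1$ this is the online gradient descent of Zinkevich (2003).

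\begin{theorem}\label{th:convex}
\textbf{(i)} With $\eta=\gamma t^{-\alpha/2}/\sqrt{1-\alpha}$, procedure (\ref{eq:proc3}) satisfies
\[
\mathrm{Reg}_t(L)\le\frac{3\gamma}{\sqrt{1-\alpha}}\,t^{-\alpha/2}.
\]

\textbf{(ii)} On the unit ball of $\R^t$, for every procedure, deterministic or stochastic, there is a sequence of linear losses with unit gradients such that
\[
\mathbb E[\mathrm{Reg}_t(L)]\ge(1-L)\sqrt{(1-\alpha)/2}\;t^{-\alpha/2}.
\]
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix \ref{a:contr}. For (i), let $\phi\in\Phi_L$ have fixed point $x^*$, and put $f_s:=y_s-\phi(y_s)$. Since $y_s$ is a projection and $\phi(y_s)\in C$, we have $\eta g_s\cdot f_s\le(c_s-y_s)\cdot f_s$.

Let $V$ be the shift matrix, with $V_{s+1,s}=1$ and all other entries $0$. By (\ref{eq:proc3}),
\[
\big((I-V)^\alpha(\by-x^*)\big)_s=y_s-c_s+h_{s-1}(c^0-x^*).
\]
Proposition \ref{p:key} and (\ref{eq:h}) now yield
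\[
\eta\sum_sg_s\cdot f_s\le\sum_sh_{s-1}(c^0-x^*)\cdot f_s\le\frac{\gamma^2t^{1-\alpha}}{1-\alpha}=\eta^2t.
\]
By convexity and $\|c_s-y_s\|\le\eta$,
\[
F_s(c_s)-F_s(\phi(c_s))\le g_s\cdot(c_s-\phi(c_s))\le g_s\cdot f_s+2\eta.
\]
Hence $\mathrm{Reg}_t(L)\le3\eta$.
\end{proof}

\noindent\textbf{Remark.} Consider a game in which each player's payoff is concave in his own strategy, with bounded gradients. If all players use (\ref{eq:proc3}) with a horizon of order $\varepsilon^{-2/\alpha}$, then under the empirical distribution of play no player gains more than $\varepsilon$ by applying an $L$-contraction to his strategy. This horizon does not depend on the number of players or on the dimensions of their strategy sets.

\appendix
\section{Appendix}

We prove here the lower bounds for $L\le1$. In each case we construct actions and one affine relabeling that beats every linear combination of past actions. Appendix \ref{a:reduce} shows that this is enough.

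\subsection{From Linear Forecasts to All Procedures}\label{a:reduce}

We use a random projection, as in Johnson and Lindenstrauss (1984), and Kirszbraun's (1934) theorem: an $L$-Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to an $L$-Lipschitz map on the whole space.

\begin{lemma}\label{l:reduce}
Let $a_1,\dots,a_t$ lie in the unit ball of a real Hilbert space, and put $X_s:=\mathrm{span}\{a_j:j<s\}$. Let $\phi$ be an affine $L$-Lipschitz map of this space, where $0<L\le1$ and $\|\phi(0)\|\le1$. Suppose that
\[
\Delta_s(x):=\|a_s-x\|^2-\|a_s-\phi(x)\|^2\ge\Delta\qquad\text{for all }s\le t\text{ and }x\in X_s.
\]
If $0<\eta\le1/2$ and $m\ge\kappa_1\eta^{-2}\ln(t/\eta)$, then every procedure on the $m$-ball has $\mathbb E[\K_t(L)]\ge\Delta-\kappa_2\sqrt\eta$ on some action sequence. Here $\kappa_1$ and $\kappa_2$ are absolute constants.
\end{lemma}

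\begin{proof}
Let $P_s$ be the orthogonal projection onto $X_s$. Let $Q$ be the convex hull of the points $P_sa_j$ with $s\le t+1$ and $j\le t$. It lies in the unit ball, contains every $a_j$, and is mapped into itself by every $P_s$.

Let $Z:X_{t+1}\to\R^m$ be a random linear map whose entries, in orthonormal bases, are independent $N(0,1/m)$. We use the actions $\proj_C(Za_s)$. The forecast $c_s$ depends only on $ZP_s$ and on the procedure's own randomization, so it is independent of $Z(I-P_s)$. We claim that, with probability at least $1-\eta$,
\begin{equation}\label{eq:jl}
|Zx\cdot Zx'-x\cdot x'|\le\eta\quad\text{and}\quad|c_s\cdot Z(x-P_sx)|\le\eta\qquad\text{for all }x,x'\in Q,\ s\le t.
\end{equation}
Indeed, it suffices to check the points that generate $Q$. This gives $O(t^4)$ inequalities, and by the chi-square and normal tail bounds each fails with probability at most $4e^{-m\eta^2/8}$.

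Assume (\ref{eq:jl}). Then $Z$ changes squared distances in $Q$ by at most $4\eta$, and the action in period $s$ is within $\eta$ of $Za_s$. Choose $x_s\in Q$ such that $Zx_s$ is the projection of $c_s$ onto $ZQ$. Comparing $x_s$ with $P_sx_s\in Q$ gives
\[
0\ge\|c_s-Zx_s\|^2-\|c_s-ZP_sx_s\|^2\ge\|x_s\|^2-\|P_sx_s\|^2-4\eta=\|x_s-P_sx_s\|^2-4\eta.
\]
As $\Delta_s$ has an absolute Lipschitz constant on the unit ball, $\Delta_s(x_s)\ge\Delta-O(\sqrt\eta)$.

Put $c'_s:=Z\,\proj_Q\phi(x_s)$. Projections onto convex sets are $1$-Lipschitz, and $a_s\in Q$, so
\begin{align*}
\|Za_s-c_s\|^2-\|Za_s-c'_s\|^2&\ge\Delta_s(x_s)-8\eta,\\
\|c'_s-c'_j\|^2&\le L^2\|c_s-c_j\|^2+8\eta.
\end{align*}
Let $e_1,\dots,e_t$ be the unit vectors of $\R^t$. The second inequality says that the map $(c_s,2\sqrt\eta\,e_s/L)\mapsto c'_s$ is $L$-Lipschitz. Extend it to $\R^m\times\R^t$ by Kirszbraun's theorem, and restrict it to $\R^m\times\{0\}$. We obtain an $L$-Lipschitz map that sends each $c_s$ to within $2\sqrt\eta$ of $c'_s$. By the first inequality and Section \ref{s:red}, $\K_t(L)\ge\Delta-O(\sqrt\eta)$.

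When (\ref{eq:jl}) fails we still have $\K_t(L)\ge-4$, and $\Delta\le\Delta_1(0)\le1$. So the claimed bound holds on average over $Z$, and hence for some $Z$.
\end{proof}

\subsection{Contractions}\label{a:contr}

Foster and Hart prove their lower bound by hiding an unknown mean behind independent noise. We use noise with long memory instead, which hides the mean better. Such noise is partly predictable, but we construct a contraction that removes the benefit of predicting it.

\begin{lemma}\label{l:noise}
Let $0<L<1$ and $\alpha=(2/\pi)\arccos L$. There are linearly independent unit vectors $u_1,\dots,u_t\in\R^t$ and a matrix $U$ with $\|U\|\le L$ such that

\textbf{(i)} $u_s\cdot(I-U)u_j=0$ for all $j<s$;

\textbf{(ii)} $\|\sum_j\lambda_ju_j\|^2\ge(h_t/2)(\sum_j\lambda_j)^2$ for all real $\lambda_1,\dots,\lambda_t$.
\end{lemma}

\begin{proof}
Put $\theta:=\alpha\pi/2$. Let $V$ be the shift matrix of Section \ref{s:convex}, and let $M:=\sum_{k\ge0}h_kV^k$. This is the inverse of $(I-V)^{1-\alpha}$, so by Lemma \ref{l:sector} it is $(\pi/2-\theta)$-sectorial. Thus $M=E^{1/2}(I+N)E^{1/2}$ with $\|N\|\le\cot\theta$. Put
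\[
u_s:=E^{1/2}e_s\qquad\text{and}\qquad U:=\cos^2\theta\,I+\sin^2\theta\,N.
\]
Then $\|u_s\|^2=E_{ss}=1$, and (\ref{eq:pyth}) gives $\|U\|\le\cos\theta=L$. Since $I-U=\sin^2\theta\,(I+N)^\top$, we have $u_s\cdot(I-U)u_j=\sin^2\theta\,M_{js}$. This vanishes for $j<s$, which is (i).

For (ii) we use P\'olya's argument. We have $E_{sj}=\epsilon_{|s-j|}$, where $\epsilon_0=1$ and $\epsilon_k=h_k/2$ for $k\ge1$. This sequence is decreasing and convex, because the $\beta_k$ are positive and decreasing. So on $0\le k\le t$ the function $\epsilon_k-\epsilon_t$ is a nonnegative combination of the functions $\max\{n-k,0\}$, $n=1,\dots,t$. Each matrix $(\max\{n-|s-j|,0\})_{s,j}$ is the Gram matrix of the indicators of intervals of length $n$. Hence the matrix $(E_{sj}-\epsilon_t)_{s,j}$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:contr} (ii)]
Adjoin to $\R^t$ an orthogonal unit vector $p$, and put $Up:=0$. Let
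\[
a_s:=\frac{p+u_s}{\sqrt2}\qquad\text{and}\qquad\phi(x):=\frac p{\sqrt2}+Ux.
\]
For $x=\sum_{j<s}\lambda_ja_j$ put $\sigma:=\sum_j\lambda_j$ and $y:=\sqrt2x-p=\sum_j\lambda_ju_j-(1-\sigma)p$. Lemma \ref{l:noise} (i) gives $u_s\cdot(I-U)y=0$, and so
\[
2\Delta_s(x)=\|u_s-y\|^2-\|u_s-Uy\|^2=\|y\|^2-\|Uy\|^2\ge(1-L^2)\|y\|^2.
\]
By Lemma \ref{l:noise} (ii),
\[
\|y\|^2\ge\frac{h_t}2\sigma^2+(1-\sigma)^2\ge\frac{h_t}{2+h_t}\ge\frac{h_t}3.
\]
By (\ref{eq:h}), Lemma \ref{l:reduce} applies with $\Delta=(1-L^2)(1-\alpha)t^{-\alpha}/6$. We may assume that $\kappa_2\ge1$; take $\eta:=(\Delta/2\kappa_2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex} (ii)]
Put $u:=\sum_su_s$ and $\phi(x):=Ux-(1-L)u/\|u\|$. This map sends the unit ball into itself. Let $\Sigma$ be a matrix that is diagonal in the Gram--Schmidt basis of $u_1,\dots,u_t$, with independent fair signs on the diagonal. Let $F_s(x):=\Sigma u_s\cdot x$. The regret in period $s$ against the map $x\mapsto\Sigma\phi(\Sigma x)$ is
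\[
(I-U)^\top u_s\cdot\Sigma c_s+(1-L)\,u_s\cdot u/\|u\|.
\]
By Lemma \ref{l:noise} (i), the vector $(I-U)^\top u_s$ involves only the basis vectors $s,\dots,t$, whose signs are independent of $c_s$. The first term thus has mean zero. The second terms sum to $(1-L)\|u\|\ge(1-L)\,t\sqrt{h_t/2}$. Apply (\ref{eq:h}), and fix the best $\Sigma$.
\end{proof}

\subsection{The Critical Case}\label{a:crit}

In the proof of Theorem \ref{th:crit} (i), equality holds when the relabeling is an isometry that turns the backward harmonic average into the forward one. We construct such an isometry.

\begin{proof}[Proof of Theorem \ref{th:crit} (ii)]
Let $t$ be large, and put
\[
\rho:=1-\frac1{t\ln t},\qquad k(z):=\frac1{1-\rho z},\qquad\ell(z):=1+\log k(z).
\]
Both $k$ and $1/\ell$ are analytic near the closed unit disk, on which $\mathrm{Re}\,\ell\ge1-\ln2$. For $z=e^{i\omega}$ let $\psi:=\mathrm{Im}\,\ell=\arg k\in(-\pi/2,\pi/2)$, and let $f:=|k|(\sin\psi)/\psi$, with $f=|k|$ when $\psi=0$. Then $f$ is continuous, $0<f\le|k|$, and
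\[
(\bar\ell-\ell)f=\bar k-k.
\]

Consider the square integrable complex functions on the circle, with the real inner product $x\cdot x':=\mathrm{Re}\int_{-\pi}^\pi\bar xx'f\,d\omega/2\pi$. Adjoin an orthogonal unit vector $p$. Let $U$ be the linear isometry that multiplies functions by $\bar\ell/\ell$ and fixes $p$, and let $u_s$ be the function $z^{-s}$. For $j<s$, Cauchy's formula gives
\[
u_s\cdot(U-I)u_j=\mathrm{Re}\int_{-\pi}^\pi z^{s-j}\,\frac{\bar k-k}\ell\,\frac{d\omega}{2\pi}=\delta\rho^{s-j},\qquad\text{where }\delta:=\frac1{\ell(\rho)}=\frac{1+o(1)}{\ln t}.
\]
Indeed, the term with $k$ is analytic and vanishes at $0$, and integration against $\bar k$ evaluates an analytic function at $\rho$.

Put
\[
a_s:=\rho^{-s}u_s+\rho^{-2s}p\qquad\text{and}\qquad\phi(x):=Ux+\delta p.
\]
For $j<s$ we have $a_s\cdot(U-I)a_j=\delta\rho^{-2j}=\delta p\cdot a_j$. So for every $x\in X_s$,
\[
\Delta_s(x)=2\delta p\cdot a_s-\delta^2+2\big(a_s\cdot(U-I)x-\delta p\cdot x\big)=2\delta\rho^{-2s}-\delta^2\ge\frac{2-o(1)}{\ln t}.
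\]

It remains to find the size of the actions. For $1/t\le|\omega|\le1/\ln t$ we have, uniformly, $1-\rho z=-i\omega(1+o(1))$, and hence $f=(2/\pi+o(1))/|\omega|$. The rest of the circle contributes $O(\ln\ln t)$ to $\int f$, because $f\le|k|=O(\min\{t\ln t,1/|\omega|\})$. Therefore
\[
\|u_s\|^2=\int_{-\pi}^\pi f\,\frac{d\omega}{2\pi}=\Big(\frac2{\pi^2}+o(1)\Big)\ln t.
\]
Since $\rho^{-t}\to1$, the number $R^2:=\max_{s\le t}\|a_s\|^2$ has the same asymptotic value.

Divide the actions and the translation $\delta p$ by $R$. Lemma \ref{l:reduce} then applies with $L=1$ and
\[
\Delta=\frac{2-o(1)}{R^2\ln t}=\frac{\pi^2-o(1)}{\ln^2t}.
\]
Take $\eta:=(\ln t)^{-22/5}$. Then $\sqrt\eta=o(1/\ln^2t)$, and for large $t$ the required dimension is less than $(\ln t)^{10}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Beurling, A. and J. Deny (1959), ``Dirichlet Spaces,'' \emph{Proceedings of the National Academy of Sciences} 45, 208--215.
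\item B\l asiok, J., P. Gopalan, L. Hu, and P. Nakkiran (2023), ``When Does Optimizing a Proper Loss Yield Calibration?'' \emph{NeurIPS}.
\item Cai, Y., C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng (2025), ``Proximal Regret and Proximal Correlated Equilibria: A New Tractable Solution Concept for Online Learning and Games,'' arXiv:2511.01852.
\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made Simple,'' arXiv:2603.22167.
\item Daskalakis, C., G. Farina, M. Fishelson, C. Pipis, and J. Schneider (2025), ``Efficient Learning and Computation of Linear Correlated Equilibrium in General Convex Games,'' \emph{STOC}.
\item Fishelson, M., N. Golowich, M. Mohri, and J. Schneider (2025), ``High-Dimensional Calibration from Swap Regret,'' arXiv:2505.21460.
\item Fishelson, M., R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng (2025), ``Full Swap Regret and Discretized Calibration,'' \emph{ALT}.
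\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration from Harmonic Weights,'' arXiv:2610.07740.
\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474. Corrected full version: arXiv:2209.04892.
\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,'' arXiv:2605.26703.
\item Gordon, G. J., A. Greenwald, and C. Marks (2008), ``No-Regret Learning in Convex Games,'' \emph{ICML}.
\item Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989), ``Exponential Lower Bounds for Finding Brouwer Fixed Points,'' \emph{Journal of Complexity} 5, 379--416.
\item Hu, L., K. Tian, and C. Yang (2026), ``Optimal Recalibration of an Online Predictor,'' arXiv:2607.19689.
\item Johnson, W. B. and J. Lindenstrauss (1984), ``Extensions of Lipschitz Mappings into a Hilbert Space,'' \emph{Contemporary Mathematics} 26, 189--206.
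\item Kaluza, T. (1928), ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Mathematische Zeitschrift} 28, 161--170.
\item Kato, T. (1961), ``Fractional Powers of Dissipative Operators,'' \emph{Journal of the Mathematical Society of Japan} 13, 246--274.
\item Kirszbraun, M. D. (1934), ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fundamenta Mathematicae} 22, 77--108.
\item Lin, P. K. and Y. Sternfeld (1985), ``Convex Sets with the Lipschitz Fixed Point Property Are Compact,'' \emph{Proceedings of the American Mathematical Society} 93, 633--639.
\item Oakes, D. (1985), ``Self-Calibrating Priors Do Not Exist,'' \emph{Journal of the American Statistical Association} 80, 339.
\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial Time,'' arXiv preprint.
\item Rubinstein, A. (2016), ``Settling the Complexity of Computing Approximate Two-Player Nash Equilibria,'' \emph{FOCS}.
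\item \emph{Sharp Bounds} (2026): ``Sharp Bounds for High-Dimensional Online Calibration,'' arXiv:2612.46695.
\item Vigon, V. (2002), \emph{Simplifiez vos L\'evy en titillant la factorisation de Wiener--Hopf}, doctoral thesis, INSA de Rouen.
\item Zinkevich, M. (2003), ``Online Convex Programming and Generalized Infinitesimal Gradient Ascent,'' \emph{ICML}.
\end{list}

\end{document}
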